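# A short proof of the corrected verification theorem of dual dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowakowski's verification theorem for the dual equation of dynamic programming is false as printed, even for smooth solutions. We give a short proof of a corrected form. Under the printed hypotheses alone, we obtain an exact formula for the excess cost of a competing pair. The theorem's conclusions follow under three conditions that the original proof uses tacitly: a nonzero cost multiplier, a sign condition on a singular part, and an inequality at the initial point. None can be omitted. The last two hold for all multipliers of bounded variation if the dual value is a continuous function of time and state and the exceptional times are countable.

## 1. INTRODUCTION

The control problem of Bolza asks for the minimum of $J_a(x,u)$, where

$$J_\tau(x,u)=\int_\tau^b L(t,x(t),u(t))\,dt+l(x(b)),\tag{1}$$

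under the initial condition $x(a)=c\in R^n$ and the constraints

$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad u(t)\in U(t)\subset R^m.\tag{2}$$

A pair $(x,u)$ is *admissible* on $[\tau,b]$, $a\le\tau<b$, if $x$ is absolutely continuous, $u$ is measurable, (2) holds, the integrand in (1) is summable, and $l(x(b))$ is finite. Nothing else about $f,L,l,U$ will be needed.

Classical verification theorems [3, Chapter IV] use a function of $(t,x)$. Nowakowski [7] uses instead a function $V(t,p)$ of the multipliers $p=(y^0,y)$, $y^0\le0$, $y\in R^n$, on a set $P\subset[a,b]\times R^{n+1}$. It is subject to

$$\max_{u\in U(t)}\{V_t+yf(t,-V_y,u)+y^0L(t,-V_y,u)\}=0,\tag{3}$$

$$V=y^0V_{y^0}+yV_y,\tag{4}$$

$$y^0V_{y^0}(b,p)=y^0\,l(-V_y(b,p)).\tag{5}$$

Sufficient conditions of this dual kind were developed further by Młynarska [6] and Galewska [4]. Throughout we make the hypothesis of [7, Theorem 3.1].

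**(V)** $V$ is Lipschitz on $P$, satisfies (3) wherever $V_t$ and $V_y$ exist, and satisfies (5). There is a set $E\subset[a,b]$ of full measure, with $b\in E$, such that $V(t,\cdot)$ is differentiable at $p$ and (4) holds whenever $t\in E$ and $(t,p)\in P$.

Derivatives in $t$ and $y$ are the ordinary ones, not derivatives relative to $P$. Put $T=\{(t,-V_y(t,p)):t\in E,\ (t,p)\in P\}$.

A *triple* on $[\tau,b]$ is an admissible pair together with a function $p(t)=(y^0,y(t))$ of bounded variation, with $y^0$ constant and graph in $P$, such that $V_t(t,p(t))$ exists a.e. and

$$x(t)=-V_y(t,p(t)),\qquad t\in E\cap[\tau,b].\tag{6}$$

The graph of $x$ then lies in $\overline T$. By (3) and (6),

$$D(t):=-V_t(t,p(t))-y(t)f(t,x(t),u(t))-y^0L(t,x(t),u(t))\ge0\quad\text{a.e.}\tag{7}$$

A triple $(\bar x,\bar u,\bar p)$ on $[a,b]$ is *extremal* if $\bar x(a)=c$, $\bar p$ is nonzero and absolutely continuous, and equality holds a.e. in (7). In these terms, [7, Theorem 3.1] makes three assertions.

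**(I)** For every triple, $W(t)=-y^0V_{y^0}(t,p(t))+y^0\int_t^bL\,ds$ is nondecreasing on $E$.

**(II)** An extremal triple minimizes $J_a$ among the triples with $y^0=\bar y^0$ and $x(a)=c$.

**(III)** For $\tau\in E$, the number $-\bar y^0V_{y^0}(\tau,\bar p(\tau))$ is the dual value at $(\tau,\bar p(\tau))$. We take this value over the theorem's own comparison class: it is the infimum of $-\bar y^0J_\tau$ over the triples with $y^0=\bar y^0$ and $x(\tau)=\bar x(\tau)$.

**All three assertions are false under (V) alone** (Example 1), so the printed statement cannot be proved. The argument in [7] differentiates (4) along $p(t)$ and then applies [7, Proposition 2.1(ii)]. It takes three things for granted:

- that $W'\ge0$ a.e. makes $W$ nondecreasing;
- that $V_{y^0}$ depends on $p$ only through the state $-V_y$;
- that the factor $\bar y^0$ can be cancelled.

It also uses, without proof, a chain rule for a Lipschitz function known only to have partial derivatives along the curve. The chain rule of [2], for instance, would require $V$ to be $C^1$ in $p$.

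Our aim is a short and complete proof of the theorem with these tacit assumptions made explicit (Theorem 3.1). We write $W$ as the diagonal of a function of two times. One partial derivative of that function is $D$, and the other is zero. No value function or nonsmooth chain rule is needed, and $V_{y^0}$ is never differentiated. Theorem 3.2, a complement, gives conditions on $V$ under which (I) holds for all triples, as do (II) and (III) when $\bar y^0<0$.

Splitting a diagonal increment and translating one of the two parts is the idea of [1, Lemma 4.3.4], which treats absolutely continuous functions. Here it is used with convergence in measure, which accommodates bounded variation. The vanishing of the second partial derivative is the usual envelope argument; compare [5]. We know of no earlier correction of [7, Theorem 3.1].

## 2. THE FUNCTION $W(t)$

Extend $V$ to a Lipschitz function on $R^{n+2}$, and fix a triple on $[\tau,b]$. The values of $y$ outside $E$ play no part in (I)–(III), so we replace $y(t)$ by $y(t+)$ at each $t\notin E$. This changes at most countably many values. For all $t\in[\tau,b]$ put

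$$w(t)=-V(t,p(t))-y(t)x(t),\qquad W(t)=w(t)+y^0\int_t^bL(r,x(r),u(r))\,dr.\tag{8}$$

By (4) and (6), $w(t)=-y^0V_{y^0}(t,p(t))$ on $E$. Thus $W$ extends the function in (I). It is right-continuous outside $E$, so it is nondecreasing on $[\tau,b]$ exactly when it is so on $E\cap[\tau,b]$.

It is clear from (8) that $W$ has bounded variation, and that it is absolutely continuous when $p$ is.

**Proposition 2.1.** *For every triple, $W'=D$ a.e.*

*Proof.* We have $W(t)=\Phi(t,t)$, where

$$\Phi(t,s)=-V(t,p(s))-y(s)x(t)+y^0\int_t^bL(r,x(r),u(r))\,dr.$$

For almost every $t$, by (2), (6) and the differentiability of $y$ a.e.,

$$\partial_1\Phi(t,t)=D(t),\qquad \partial_2\Phi(t,t)=-\big(V_y(t,p(t))+x(t)\big)\dot y(t)=0.$$

Hence, as $h\downarrow0$,

$$A_h(t)=\frac{\Phi(t+h,t)-\Phi(t,t)}h\to D(t),\qquad B_h(t)=\frac{\Phi(t,t)-\Phi(t,t-h)}h\to0$$

almost everywhere, and therefore in measure. (Both quotients are set to $0$ where undefined.) Lebesgue measure is translation invariant, so $B_h(\cdot+h)\to0$ in measure too. For $t<b-h$,

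$$\frac{W(t+h)-W(t)}h=A_h(t)+B_h(t+h).$$

The right side tends to $D$ in measure. The left side tends to $W'$ a.e., since $W$ has bounded variation. ∎

The next proposition is needed only for Theorem 3.2. Its level-set argument is the classical one of Zygmund [8, Chapter VI, §7].

**Proposition 2.2.** *If $[a,b]\setminus E$ is countable and $W$ is continuous, then $W$ is absolutely continuous.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $V$, let $v(t)$ be the variation of $y$ on $[\tau,t]$, and put

$$K(t)=\int_\tau^t\big(\Lambda+|\dot x|\sup|y|+|y^0L|\big)\,dr.$$

For $t<s$ we have $|\Phi(s,s)-\Phi(t,s)|\le K(s)-K(t)$. Let $N$ be the countable set of times that lie outside $E$ or at which $y$ is discontinuous. For $t\notin N$, (6) gives $\Phi(t,s)-\Phi(t,t)=o(|y(s)-y(t)|)$ as $s\to t$.

Fix $\varepsilon>0$ and either sign, and put $F=\pm W+K+\varepsilon v$. The two estimates show that $F(s)\ge F(t)$ whenever $t\notin N$ and $s>t$ is close enough to $t$. Also $F(t-)\le F(t)\le F(t+)$ wherever these limits are defined.

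Suppose that $F(\alpha)>F(\beta)$ with $\alpha<\beta$. Choose $\gamma\in(F(\beta),F(\alpha))\setminus F(N)$, and let $t=\sup\{s\in[\alpha,\beta]:F(s)\ge\gamma\}$. Then $F(t)\ge\gamma$, so $t<\beta$. Since $F<\gamma$ on $(t,\beta]$, we get $F(t)=\gamma$. Thus $t\notin N$, and $F\ge\gamma$ just to the right of $t$, a contradiction.

So $F$ is nondecreasing. Letting $\varepsilon\to0$ gives $|W(s)-W(t)|\le K(s)-K(t)$ for $t<s$. ∎

## 3. THE VERIFICATION THEOREM

The *singular part* of $W$ is $\sigma(t)=W(t)-W(\tau)-\int_\tau^tW'\,dr$; it includes the jumps. Bars mark the functions belonging to an extremal triple.

**Theorem 3.1.** *Assume (V).*

(i) *For any triple, $W$ is nondecreasing if and only if*

$$\sigma\text{ is nondecreasing}.\tag{A}$$

*This holds, in particular, if $p$ is absolutely continuous.*

(ii) *Let $(\bar x,\bar u,\bar p)$ be extremal and $a\le\tau<b$. Then $\bar w(\tau)=-\bar y^0J_\tau(\bar x,\bar u)$, and every triple on $[\tau,b]$ with $y^0=\bar y^0$ satisfies*

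$$-\bar y^0\big[J_\tau(x,u)-J_\tau(\bar x,\bar u)\big]=\int_\tau^bD\,dt+\sigma(b)+w(\tau)-\bar w(\tau).\tag{9}$$

(iii) *If moreover $\bar y^0<0$, then $(\bar x,\bar u)$ minimizes $J_\tau$ among the triples with $y^0=\bar y^0$ and $x(\tau)=\bar x(\tau)$ that satisfy (A) and*

$$w(\tau)\ge\bar w(\tau).\tag{B}$$

*For $\tau\in E$ the minimum is $V_{y^0}(\tau,\bar p(\tau))$.*

*Proof.* By Proposition 2.1, $W(t)=W(\tau)+\int_\tau^tD\,dr+\sigma(t)$ with $D\ge0$. So (A) makes $W$ nondecreasing. Conversely, the singular part of a nondecreasing function is nondecreasing. If $p$ is absolutely continuous, then $\sigma=0$. This proves (i).

By (5), $W(b)=-y^0l(x(b))$. Hence (8) gives

$$-y^0J_\tau(x,u)=w(\tau)+W(b)-W(\tau)=w(\tau)+\int_\tau^bD\,dt+\sigma(b).$$

For the extremal triple the last two terms vanish, and subtraction gives (ii). Under (A) and (B) the right side of (9) is nonnegative, which gives (iii). ∎

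**Remarks to Theorem 3.1.**

(i) Conditions (A) and (B) ask for no more than the argument in [7] uses. That argument needs $W$ to be nondecreasing, which is equivalent to (A). Through [7, Proposition 2.1(ii)], it also needs $w$ to be a function of time and state for given $y^0$, which gives (B) with equality.

(ii) Formula (9) holds under the printed hypotheses alone. For $\bar y^0<0$ it decides exactly which triples cost less than the extremal one.

(iii) Of equation (3), only the inequality (7) was used.

We now give conditions on $V$ that settle (A) and (B) for all triples at once.

**Theorem 3.2.** *Assume (V) and one of the following.*

(a) *The set $[a,b]\setminus E$ is countable, and there is a continuous function $Z$ on $\overline T$ with $y^0V_{y^0}(t,p)=y^0Z(t,-V_y(t,p))$ for $t\in E$, $(t,p)\in P$.*

(b) *$P=[a,b]\times Q$ with $Q$ convex, and $V$ is convex in $y$ on $P$, or concave in $y$ on $P$.*

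*Then (I) holds, and (II) and (III) hold for every extremal triple with $\bar y^0<0$.*

*Proof.* By Theorem 3.1 it suffices to show that $W$ is absolutely continuous for every triple, and that two triples with the same $y^0$ and the same $x(\tau)$ have the same $w(\tau)$.

In case (a), $w(t)=-y^0Z(t,x(t))$ on $E$, and hence everywhere by right-continuity. This gives the second claim and the continuity of $W$. Proposition 2.2 gives the first claim.

In case (b), suppose $V$ is convex in $y$. Let $Y$ be the bounded set of values that the functions $y(t)$ of the two triples take on $E$. The function

$$G(t,\xi)=\sup_{\eta\in Y}\{-V(t,y^0,\eta)-\eta\xi\}$$

is Lipschitz. For either triple, (6) and convexity show that the supremum at $(t,x(t))$, $t\in E$, is attained at $\eta=y(t)$. So $w(t)=G(t,x(t))$ on $E$, and hence everywhere. Both claims follow. In the concave case use the infimum. ∎

The following examples show that (A), (B) and $\bar y^0<0$ cannot be omitted from Theorem 3.1(iii), nor countability from Theorem 3.2(a). In each, $n=m=1$, $c=0$, and the data satisfy the standing hypothesis (H) of [7].

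**Example 1.** Take $[a,b]=E=[0,1]$, $U=R$, $f=u$, $L=u^2/2$ and $l(x)=-\frac34|x|^{4/3}$. On $P=[0,1]\times(-2,-\frac12)\times(-2,2)$ put

$$V=\frac{y^4}{4(y^0)^3}-\frac{(1-t)y^2}{2y^0}.$$

This function is smooth, Lipschitz, and homogeneous of degree one in $p$, so (4) holds. With $q=-y/y^0$,

$$V_t=\frac{y^2}{2y^0},\qquad -V_y=q^3-(1-t)q,\qquad V_{y^0}=\tfrac12(1-t)q^2-\tfrac34q^4.$$

Since $\max_u(yu+y^0u^2/2)=-y^2/(2y^0)$, equation (3) holds. So does (5), because $l(q^3)=-\frac34q^4$. The triple $\bar x=\bar u=0$, $\bar p=(-1,0)$ is extremal, with cost $0$ and $\bar w=0$.

For $0\le\theta<1$ put $r=\sqrt{1-\theta}$, $y^0=-1$, and

$$(x,u,y)(t)=\begin{cases}(0,0,0),&t<\theta,\\ (r(t-\theta),\,r,\,r),&t\ge\theta.\end{cases}$$

This is a triple with $x(0)=0$, since $r^3-(1-t)r=r(t-\theta)$. Its cost is $\frac12r^4-\frac34r^4=-\frac14r^4<0$. So (II) and (III) fail.

For $\theta=0$ the multiplier is constant and (A) holds, but $w(0)=-\frac14$ violates (B). For $\theta>0$ condition (B) holds, but $W$ jumps by $-\frac14r^4$ at $t=\theta$, so (A) and (I) fail.

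**Example 2.** Take $[a,b]=E=[0,1]$, $U=[-1,1]$, $f=0$, $L=u^2$, $l=0$, and $V=0$ on $P=[0,1]\times\{y^0\le0\}$. The triple $\bar x=0$, $\bar u=1$, $\bar p=(0,1)$ is extremal and has cost $1$. Replacing the control by $u=0$ gives a triple of cost $0$ that satisfies (A) and (B). So $\bar p\ne0$ cannot replace $\bar y^0<0$.

**Example 3.** Take $[a,b]=[0,2]$, $U=\{0\}$, $f=L=0$ and $l=-1$. Let $C$ be the Cantor set, $E=[0,2]\setminus C$, and $d(t)=\operatorname{dist}(t,C)$. Let $\kappa$ be the Cantor function, extended by $1$ on $[1,2]$. Put $V=-y^0\kappa(t)$ on

$$P=\{(t,y^0,y):-2<y^0<0,\ \text{and either }|y-\kappa(t)|<d(t)\text{ or }y=\kappa(t)\}.$$

If $\kappa(t)\ne\kappa(s)$, a point of $C$ lies between $t$ and $s$, so $d(t)+d(s)\le|t-s|$. Any two points $(t,y^0,y)$ and $(s,\eta^0,\eta)$ of $P$ therefore satisfy

$$|\kappa(t)-\kappa(s)|\le|y-\eta|+|t-s|,$$

and $V$ is Lipschitz on $P$. For $t\in E$ we have $V_t=V_y=0$, while for $t\in C$ the derivative $V_y$ is undefined. Thus (V) holds, and $V_{y^0}=-\kappa(t)$ is a continuous function of time and state. Yet the triple $x=u=0$, $p(t)=(-1,\kappa(t))$ has $W=-\kappa$, so (I) fails.

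## REFERENCES

1. L. Ambrosio, N. Gigli and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed., Birkhäuser, Basel, 2008.
2. G. Crasta and V. De Cicco, *A chain rule formula in BV and applications to conservation laws*, arXiv:1011.0910.
3. W. H. Fleming and R. W. Rishel, *Deterministic and stochastic optimal control*, Springer, New York, 1975.
4. E. Galewska, *A general statement of dual first-order sufficient optimality conditions for the generalized problem of Bolza*, Demonstratio Math. **36** (2003), no. 3.
5. P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica **70** (2002), 583–601.
6. E. Młynarska, *Dual sufficient optimality conditions for optimal control*, Control Cybernet. **30** (2001), no. 1.
7. A. Nowakowski, *The dual dynamic programming*, Proc. Amer. Math. Soc. **116** (1992), 1089–1096.
8. S. Saks, *Theory of the integral*, 2nd ed., Monografie Matematyczne, Warsaw, 1937.
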